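# A note on anchors for Talagrand's convex hull inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Talagrand's convex hull inequality bounds the cost of moving a point with independent coordinates into a set, with no restriction on the new coordinate values. This note shows that, for each of Talagrand's costs $\psi_c$, the same bound holds when the new values must be copied from three anchor points, chosen before the random point is seen. If the coordinates are handled sequentially, the least number of anchors that always suffices is two for $0<c\le1$ and three for $c>1$. If the whole point may be inspected first, one anchor always suffices if and only if $c=1$, the case that contains the usual convex distance inequality.

## 1. Introduction

Suppose $X=(X_1,\dots,X_n)$ has independent coordinates, with $X_i$ distributed as $Q_i$ on a measurable space $(\mathcal X,\mathcal A)$. Throughout, $A$ is a set in $\mathcal A^n$ with $p:=\mathbb P\{X\in A\}>0$, and $\mathbb P$ also denotes expectation. Given a convex increasing $\psi$ on $[0,1]$ with $\psi(0)=0$, the cost of moving a point $x$ into a set $B$ is
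$$
F_\psi(x,B):=\inf_\nu\sum_{i\le n}\psi\big(\nu\{z: z_i\ne x_i\}\big).
$$
Here $\nu$ ranges over the finitely supported probability measures on $B$, and the cost is infinite if $B$ is empty. The choice $\psi(\xi)=\xi^2$ gives the square of the convex distance $D(x,B)$.

Talagrand (1995, Section 4.2) proved, for each $c>0$, that
$$
\mathbb P\exp F_\psi(X,A)\le p^{-1/c} \tag{1}
$$
when $\psi$ equals
$$
\psi_c(\xi):=\frac1c\Big((1-\xi)\log(1-\xi)-(1-\xi+c)\log\frac{1-\xi+c}{1+c}\Big).
$$
The bound therefore also holds for the smaller function $\phi_c(\xi):=\xi^2/(2+2c)$. With $c=1$ it gives the familiar inequality $p\,\mathbb P\{D(X,A)\ge t\}\le e^{-t^2/4}$. The parametrization is that of Pollard (2006), where the exponent $1/c$ is misprinted as $c$.

Pollard, adapting an idea of Talagrand (1996), derived (1) from an induction in which each coordinate is either kept or replaced by a value whose cross section is nearly the largest. That value depends on all the decisions already made, so the argument gives no bound on the number of different values used in a coordinate. The same freedom is present in the transportation proofs of Marton (1996) and Dembo (1997), developed further by Gozlan, Roberto, Samson, and Tetali (2017), and in the entropy proofs described by Ledoux (2019).

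My aim is to find how much of that freedom can be given up with no loss in (1). The closest earlier work that I know is by Panchenko (2003). He obtained inequalities for empirical processes by exchanging coordinates of $X$ with those of an independent copy and applying Talagrand's inequality on the resulting cube.

Fix a list $y=(y^1,\dots,y^m)$ of $m\ge1$ points of $\mathcal X^n$, called *anchors*. Each $s\in\{0,1,\dots,m\}^n$ defines a *hybrid* $z(x,s)$, whose $i$th coordinate is $x_i$ if $s_i=0$ and $y_i^{s_i}$ otherwise. Put
$$
F^y_\psi(x,A):=\inf\Big\{\sum_{i\le n}\psi\big(\nu\{s:s_i\ne0\}\big):\ \nu\{s:z(x,s)\in A\}=1\Big\}. \tag{2}
$$
This is the cost of moving $x$ into the set of those hybrids that belong to $A$, so $F^y_\psi\ge F_\psi$. It is jointly measurable in $(x,y)$, because it depends only on which of finitely many hybrids lie in $A$.

A *rule* is a Markov kernel $x\mapsto\nu_x$ from $\mathcal X^n$ to $\{0,\dots,m\}^n$. Its cost $C(x)$ is the sum in (2) for $\nu=\nu_x$ if that measure satisfies the constraint, and $+\infty$ otherwise. Thus $C(x)\ge F_\psi^y(x,A)$. Call a rule *sequential* if, for each $i$, the distribution of $(s_1,\dots,s_i)$ under $\nu_x$ depends only on $x_1,\dots,x_i$. Pollard's induction is sequential in this sense, with the coordinates taken in reverse order.

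**Theorem 1.** *Fix $c>0$ and let $\psi$ be either $\psi_c$ or $\phi_c$.*

(i) *If $m\ge e^{c\psi(1)}$ then, for every $X$ and $A$, there exist $m$ anchors and a sequential rule for which*
$$\mathbb P\exp C(X)\le p^{-1/c}.$$

(ii) *If $m<e^{c\psi(1)}$ then, for each $L<\infty$, there exist $X$ and $A$ such that $\mathbb P\exp C(X)>Lp^{-1/c}$ for every choice of $m$ anchors and every sequential rule.*

For $\psi_c$ the threshold is $(1+1/c)^c$, which increases from $1$ to $e$ and equals $2$ at $c=1$. For $\phi_c$ it lies between $1$ and $\sqrt e$, so two anchors suffice for every $c$.

In neither case is one anchor enough for sequential rules. Looking ahead changes the answer for exactly one of the functions $\psi_c$.

**Theorem 2.** *Let $m=1$.*

(i) *If $Y$ is an independent copy of $X$ then*
$$\mathbb P\big[\mathbf 1_A(Y)\exp F^Y_{\psi_1}(X,A)\big]\le1 .$$
*In particular, $\mathbb P\exp F^y_{\psi_1}(X,A)\le 1/p$ for some point $y\in A$.*

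(ii) *If $c>0$ and $c\ne1$ then, for each $L<\infty$, there exist $X$ and $A$ such that $\mathbb P\exp F^y_{\psi_c}(X,A)>Lp^{-1/c}$ for every $y\in\mathcal X^n$.*

The anchors in Theorem 1 need not belong to $A$. If they are required to, no number independent of $c$ will do.

**Theorem 3.** *If $m\le(c-1)/2$ then, for each $L<\infty$, there exist $X$ and $A$ such that $\mathbb P\exp F^y_{\psi_c}(X,A)>Lp^{-1/c}$ for all $y^1,\dots,y^m$ in $A$.*

The proof of Theorem 1 replaces the best of all cross sections by the best of $m$ sampled at random. The next lemma, proved in Section 3, takes over the role of Jensen's inequality in Pollard's argument. For $r,v\ge0$ define
$$
K(r,v):=\min_{0\le\theta\le1}e^{\psi(1-\theta)}\,r^{-\theta/c}\,v^{-(1-\theta)/c}, \tag{3}
$$
with the conventions $0^0=1$, $0^{-t}=\infty$ and $\infty^{-t}=0$ for $t>0$.

**Lemma 4 (Sampling lemma).** *Let $\psi$ be $\psi_c$ or $\phi_c$, and suppose $m\ge e^{c\psi(1)}$. Let $R,R_1,\dots,R_m$ be independent and identically distributed in $[0,1]$. Put $M:=\max_l R_l$ and $V(v):=\mathbb PK(R,v)$. Then*
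$$\mathbb P\big[V(M)^{-c}\big]\ge\mathbb PR .$$

**Remarks.**

(i) The least number of anchors that always suffices for $\psi_c$ is as follows. I have not been able to decide the last entry.

| | $0<c<1$ | $c=1$ | $c>1$ |
|---|:-:|:-:|:-:|
| sequential rules | 2 | 2 | 3 |
| all rules | 2 | 1 | 2 or 3 |

(ii) The anchors may depend on $A$, on $\psi$ and on the $Q_i$, but not on $x$. In Talagrand's (1995, Section 3) control by several points, by contrast, the points are chosen after $x$ is known.

(iii) Suppose $\mathcal X=\mathbb R$ and $A$ is closed and convex. Define
$$\Delta_y(x):=\inf\big\{|\xi|:\ \xi\in[0,1]^n,\ \big(x_i+\xi_i(y_i-x_i)\big)_{i\le n}\in A\big\},$$
where $|\xi|$ is the Euclidean norm. Averaging hybrids shows that $\Delta_y^2/4\le F^y_{\psi_1}$. By Theorem 2, some $y\in A$ satisfies $\mathbb P\exp(\Delta_y(X)^2/4)\le1/p$. No boundedness or moment assumption on the $X_i$ is needed.

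## 2. Proof of Theorem 1

**Proof of (i).** For given anchors, define functions $g_i$ on $\mathcal X^i$ by working backwards from $g_n:=\mathbf 1_A$. For $u\in\mathcal X^{i-1}$ put
$$
v_i(u):=\max_{l\le m}g_i(u,y_i^l),\qquad
g_{i-1}(u):=\Big(\int K\big(g_i(u,a),v_i(u)\big)\,Q_i(da)\Big)^{-c}. \tag{4}
$$
These functions take values in $[0,1]$, because $K\ge1$ on $[0,1]^2$. They are jointly measurable in their arguments and the anchors. The function $g_i$ involves only coordinates $i+1,\dots,n$ of the anchors.

Let the anchors be $m$ independent copies of $X$. Hold their coordinates beyond $i$ fixed and average over their $i$th coordinates. By Lemma 4, the resulting average of $g_{i-1}(u)$ is at least $\int g_i(u,a)\,Q_i(da)$. Applying this bound for $i=1,\dots,n$ in turn, with Fubini's theorem, gives
$$
\mathbb Pg_0\ge p. \tag{5}
$$
Fix anchors for which $g_0\ge p$.

The rule is as follows. Suppose the first $i-1$ coordinates of the hybrid have been chosen and equal $u$. Let $a^*$ be the first of $y_i^1,\dots,y_i^m$ to achieve the maximum in (4). Let $\theta$ be the minimizer in (3) for $r=g_i(u,x_i)$ and $v=v_i(u)$; Section 3 gives an explicit measurable choice. Keep $x_i$ with probability $\theta$, and otherwise use $a^*$. This rule is sequential.

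For $w\in\mathcal X^i$, write $C_i(w)$ for the cost over coordinates $i+1,\dots,n$ when the rule is started from $w$. As before, the cost is infinite if the rule can end outside $A$. It is a function of $x_{i+1},\dots,x_n$. I claim that
$$
\mathbb P\exp C_i(w)\le g_i(w)^{-1/c}. \tag{6}
$$
For $i=n$, both sides equal $1$ on $A$ and $\infty$ elsewhere.

Suppose (6) holds for $i$. Starting from $u\in\mathcal X^{i-1}$, the probability of replacing any coordinate beyond $i$ is a mixture, with weights $\theta$ and $1-\theta$, of the corresponding probabilities starting from $(u,x_i)$ and $(u,a^*)$. Convexity of $\psi$ gives the recursive bound used by Pollard,
$$
C_{i-1}(u)\le\psi(1-\theta)+\theta\,C_i(u,x_i)+(1-\theta)\,C_i(u,a^*),
$$
in which $0\cdot\infty=0$. Neither $\theta$ nor $a^*$ depends on $x_{i+1},\dots,x_n$. By Hölder's inequality and (6), the integral of $\exp C_{i-1}(u)$ over those variables is at most $K(g_i(u,x_i),v_i(u))$. Integration over $x_i$ now gives (6) for $i-1$.

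The case $i=0$ is the assertion.

> **Remark.** Good anchors are not rare. Because $g_0\le1$, inequality (5) shows that $m$ independent copies of $X$ achieve the bound $(2/p)^{1/c}$ with probability at least $p/2$.

**Proof of (ii).** Let the $X_i$ be uniform on the cyclic group $\mathbb Z_d$, with $d=nm^n$, and let
$$
A:=\{z: z_1+\dots+z_n=0\}. \tag{7}
$$
Then $p=1/d$. Consider any anchors and any sequential rule with $\mathbb P\exp C(X)<\infty$. Every $x$ has positive probability, so the rule ends in $A$ for every $x$.

Let $S$ have distribution $\nu_X$ given $X$, and put $Z=z(X,S)$. The first $i$ decisions would have the same distribution if the remaining coordinates of $X$ agreed with those of $y^1$. In that case only anchor values would be available to complete the hybrid. Hence, almost surely,
$$
Z_1+\dots+Z_i\in T_i:=\Big\{-\sum_{j>i}y_j^{l_j}:\ 1\le l_j\le m\Big\}.
$$
The set $T_i$ is nonrandom and has at most $m^{n-i}$ elements. Because the rule is sequential, $X_i$ is independent of $(Z_1,\dots,Z_{i-1})$. Therefore
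$$
\mathbb P\{S_i=0\}\le\mathbb P\{Z_1+\dots+Z_{i-1}+X_i\in T_i\}\le m^{n-i}/d\le1/n .
$$
Jensen's inequality, applied to the exponential and to $\psi$, gives
$$
p\,\big(\mathbb P\exp C(X)\big)^c\ge n^{-1}\exp\Big(n\big[c\psi(1-1/n)-\log m\big]\Big).
$$
The function $\psi$ is continuous at $1$, so the right-hand side tends to infinity when $c\psi(1)>\log m$. ∎

## 3. Proof of the Sampling Lemma

Write $\alpha:=1/c$ and $\beta:=1+\alpha=\alpha(1+c)$. The function $K$ decreases in each argument and is homogeneous of degree $-\alpha$. If $r\ge v$, the minimum in (3) occurs at $\theta=1$ and equals $r^{-\alpha}$. If $r<v$, then $K(r,v)=v^{-\alpha}\kappa(r/v)$, where $\kappa(r):=K(r,1)$. Define
$$h(r):=\kappa(r)+cr\kappa'(r)\qquad\text{for }0\le r\le1 .$$

For $\psi=\psi_c$, the derivative of $\psi_c(1-\theta)-\alpha\theta\log r$ with respect to $\theta$ is $\alpha\log\frac{(1+c)\theta}{(\theta+c)r}$. The minimizer for $K(r,1)$ is therefore $\theta=cr/(1+c-r)$, and
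$$
\kappa(r)=1+\alpha(1-r),\qquad h(r)=\beta(1-r). \tag{8}
$$
For $\psi=\phi_c$, the minimizer is $\theta=1-u(r)$, where $u(r):=\min\{1,\beta\log(1/r)\}$, and
$$
\kappa(r)=\exp\frac{u(r)-u(r)^2/2}{1+c},\qquad h(r)=\kappa(r)u(r). \tag{9}
$$
In both cases $\kappa$ is continuously differentiable on $[0,1]$ and $h(1)=0$.

Increasing $m$ can only increase $V(M)^{-c}$. It is therefore enough to treat three cases: $\phi_c$ with $m=2$; $\psi_c$ with $m=3$; and $\psi_c$ with $m=2$ and $c\le1$. Rounding all the variables down can only decrease $V(M)^{-c}$, so by approximation we may also assume that $R$ takes finitely many values. Let $t_1$ be the largest. There is nothing to prove if $t_1=0$.

**Truncation.** For $0<t\le t_1$ define
$$
V_t(v):=\mathbb PK(R\wedge t,v),\qquad J(t):=\mathbb P\big[V_t(M\wedge t)^{-c}\big]-\mathbb P(R\wedge t).
$$
The Lemma asserts that $J(t_1)\ge0$. The function $J$ is continuous. Also $|J(t)|\le t$, because $V_t(M\wedge t)\ge t^{-\alpha}$. It suffices to show that $J'(t)\ge0$ whenever $t<t_1$ is not a value of $R$.

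For such a $t$ put
$$
\rho:=(R/t)\wedge1,\qquad b:=\mathbb P\{\rho<1\},\qquad W:=\mathbb P\kappa(\rho).
$$
Then $V_t(t)=t^{-\alpha}W$. The contribution of $\{R>t\}$ to this quantity is $(1-b)t^{-\alpha}$. On $\{R<t\}$, the derivative of $t^{-\alpha}\kappa(R/t)$ is $-\alpha t^{-\beta}h(\rho)$. Thus
$$
\frac d{dt}\,V_t(t)^{-c}=W^{-1-c}\big(1-b+\mathbb Ph(\rho)\big). \tag{10}
$$

For a fixed value $v$ of $R$ with $0<v<t$,
$$V_t(v)=\mathbb P\big[K(R,v)\mathbf 1\{R<t\}\big]+(1-b)t^{-\alpha}.$$
Homogeneity and monotonicity of $K$ give $V_t(v)\le(t/v)^\alpha V_t(t)=v^{-\alpha}W$. Hence
$$
\frac d{dt}\,V_t(v)^{-c}=(1-b)\,t^{-\beta}\,V_t(v)^{-1-c}\ge(1-b)\,(v/t)^\beta\,W^{-1-c}. \tag{11}
$$
If $0$ is a value of $R$, then $V_t(0)^{-c}=0$ for all $t$, and (11) still holds.

Define $\rho_l$ from $R_l$ as $\rho$ was defined from $R$. Use (10) on the event $\{M>t\}$, which has probability $1-b^m$, and use (11) on its complement:
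$$
J'(t)\ge W^{-1-c}\Big[(1-b)\,\mathbb P\max_l\rho_l^\beta+(1-b^m)\,\mathbb Ph(\rho)\Big]-(1-b).
$$
The variable $1-\max_l\rho_l^\beta$ is at most $1-\rho_1^\beta$, and it vanishes unless $\rho_2,\dots,\rho_m$ are all less than $1$. Its expectation is thus at most $b^{m-1}\mathbb P(1-\rho^\beta)$. Consequently $J'(t)\ge0$ provided
$$
W^{1+c}-1+b^{m-1}\,\mathbb P(1-\rho^\beta)\le(1+b+\dots+b^{m-1})\,\mathbb Ph(\rho). \tag{12}
$$

**Proof of (12) for $\phi_c$.** Here $m=2$. Write $u$ for $u(\rho)$. By (9), Jensen's inequality and the bound $u-u^2/2\le\log(1+u)$,
$$W^{1+c}\le\mathbb P\,e^{u-u^2/2}\le1+\mathbb Pu .$$
Also $1-\rho^\beta\le u\le h(\rho)$. Inequality (12) follows.

**Proof of (12) for $\psi_c$.** Put $\delta:=\mathbb P(1-\rho)$, so that $\delta\le b\le1$. By (8), $\mathbb Ph(\rho)=\beta\delta$ and $W=1+\alpha\delta$. Taylor's formula gives
$$
W^{1+c}-1=\beta\delta+\beta I,\qquad I:=\int_0^\delta(\delta-s)(1+\alpha s)^{c-1}\,ds .
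$$

Suppose $m=3$. Since $(1+\alpha s)^{c-1}\le e^s$,
$$I\le e^\delta-1-\delta\le\delta^2\le b\delta .$$
Also $\mathbb P(1-\rho^\beta)\le\beta\delta$. The left-hand side of (12) is therefore at most $\beta\delta(1+b+b^2)$, as required.

Suppose $m=2$ and $c\le1$. Then $I\le\delta^2/2$. Since $\alpha\ge1$,
$$
1-\rho^\beta=\beta\int_\rho^1s^\alpha\,ds\le\beta\int_\rho^1s\,ds=\beta\big[(1-\rho)-\tfrac12(1-\rho)^2\big].
$$
The Cauchy–Schwarz inequality gives $\delta^2\le b\,\mathbb P[(1-\rho)^2]$, so
$$b\,\mathbb P(1-\rho^\beta)\le\beta b\delta-\beta\delta^2/2 .$$
The two quadratic terms cancel, and the left-hand side of (12) is at most $\beta\delta(1+b)$. ∎

## 4. Proof of Theorem 2

By Theorem 1(ii), no sequential construction can prove part (i). I use Panchenko's exchange of coordinates to reduce it to a statement about antipodal points of the cube. For $t\in\{0,1\}^n$, write $\bar t$ for the point with coordinates $1-t_i$. Abbreviate $F_{\psi_1}$ to $F$.

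**Lemma 5.** *For every $B\subseteq\{0,1\}^n$,*
$$\sum_{t\in B}\exp F(\bar t,B)\le2^n .$$

Every subcube gives equality. The proof uses the coupling method of Marton (1996) and Dembo (1997), with the cost counted in both directions. Two-sided quadratic costs appear in Samson (2000) and in Boucheron, Lugosi, and Massart (2013, Chapter 8).

**Proof of Lemma 5.** Assume $B$ is nonempty and call the sum $\Sigma$. Define a probability distribution on $B$ by $q(t):=e^{F(\bar t,B)}/\Sigma$, and let $\pi(s):=q(\bar s)$. The two distributions have the same Shannon entropy $H(q)$, and
$$
\log\Sigma=H(q)+\Gamma,\qquad\text{where }\ \Gamma:=\sum_t q(t)F(\bar t,B). \tag{13}
$$

Construct $S\sim\pi$ and $T\sim q$ from independent variables $U_1,\dots,U_n$, uniform on $(0,1)$. Let $\pi_i$ be the conditional distribution under $\pi$ of the $i$th coordinate, given earlier coordinates $S_1,\dots,S_{i-1}$. Define $q_i$ in the same way from $q$ and $T$. Put
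$$S_i:=\mathbf 1\{U_i\le\pi_i(1)\},\qquad T_i:=\mathbf 1\{U_i\le q_i(1)\}.$$

Each event $\{S=s\}$ is a product of intervals in the variables $U_i$. Given that event, the $U_i$ are independent and uniform on those intervals. Since $q_i$ depends only on $U_1,\dots,U_{i-1}$,
$$
\mathbb P\{T_i\ne S_i\mid S,U_1,\dots,U_{i-1}\}=\big(1-q_i(S_i)/\pi_i(S_i)\big)^+ .
$$
Use the conditional distribution of $T$ given $S$ as the measure $\nu$ in the definition of $F(S,B)$. Jensen's inequality gives
$$
\Gamma=\mathbb PF(S,B)\le\sum_{i\le n}\mathbb P\sum_{a:\ \pi_i(a)>q_i(a)}\pi_i(a)\,\psi_1\Big(1-\frac{q_i(a)}{\pi_i(a)}\Big). \tag{14}
$$
By symmetry of the cube, $\Gamma$ also equals $\mathbb PF(T,\bar B)$, where $\bar B:=\{\bar t:t\in B\}$ is the support of $\pi$. Hence (14) also holds with $\pi_i$ and $q_i$ interchanged.

For $u>v\ge0$, the definition of $\psi_1$ gives
$$
u\,\psi_1(1-v/u)=u\log u+v\log v-(u+v)\log\frac{u+v}2 .
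$$
The right-hand side is symmetric in $u$ and $v$, and it vanishes when $u=v$. Add the two versions of (14), then use the chain rule for entropy:
$$
2\Gamma\le\sum_{i\le n}\mathbb P\Big[2H\Big(\frac{\pi_i+q_i}2\Big)-H(\pi_i)-H(q_i)\Big]\le2n\log2-2H(q).
$$
By (13), $\Sigma\le2^n$. ∎

**Proof of (i).** Write $Z^t$ for the hybrid $z(X,t)$ with anchor $Y$, and let $B:=\{t:Z^t\in A\}$. For each fixed $t$, the pair $(Z^{\bar t},Z^t)$ has the same distribution as $(X,Y)$.

The hybrids of $Z^{\bar t}$ with anchor $Z^t$ are again the points $Z^s$. To obtain $Z^s$, one replaces exactly the coordinates where $s_i\ne\bar t_i$. Thus $F^{Z^t}(Z^{\bar t},A)=F(\bar t,B)$. Average over $t$ and apply Lemma 5:
$$
\mathbb P\big[\mathbf 1_A(Y)\exp F^Y(X,A)\big]=\mathbb P\Big[2^{-n}\sum_{t\in B}\exp F(\bar t,B)\Big]\le1 .
$$

**Proof of (ii) for $c>1$.** Take the $X_i$ uniform on $\mathbb Z_d$ and $A$ as in (7), now with $d=2^{n+1}$. Fix any anchor $y$. For each $s\ne(1,\dots,1)$, the hybrid $z(X,s)$ lies in $A$ with probability $1/d$. With probability at least $1/2$ none of these hybrids lies in $A$, in which case
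$$F^y_{\psi_c}(X,A)\ge n\psi_c(1)=n\log(1+1/c).$$
Hence
$$
p\,\big(\mathbb P\exp F^y_{\psi_c}(X,A)\big)^c\ge2^{-1-c}\Big(\frac{(1+1/c)^c}2\Big)^n ,
$$
which tends to infinity with $n$.

**Proof of (ii) for $c<1$.** Fix a positive integer $k$ and put $\lambda=k/(1+c)$. For $n>k$, let the $X_i$ be Bernoulli with mean $\lambda/n$. Let $A$ consist of the points with exactly $k$ ones.

If $y\notin A$, the cost is infinite on the event $\{X=y\}$, which has positive probability. If $y\in A$, then $y$ is the only hybrid of the zero vector that lies in $A$, so $F^y_{\psi_c}(0,A)=k\log(1+1/c)$. For every anchor, therefore,
$$
p\,\big(\mathbb P\exp F^y_{\psi_c}(X,A)\big)^c\ge p\,(1-\lambda/n)^{cn}(1+1/c)^{ck}.
$$
As $n\to\infty$ we have $p\to e^{-\lambda}\lambda^k/k!$, and the right-hand side converges to
$$
\frac{k^ke^{-k}}{k!}\Big(\frac{(1+1/c)^c}{1+c}\Big)^k .
$$
The first factor is of order $k^{-1/2}$. The logarithm of the ratio in parentheses is
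$$c\log(1/c)-(1-c)\log(1+c),$$
which is positive because $\log(1/c)>1-c$ and $\log(1+c)<c$. Choose $k$ large, and then $n$ large. ∎

> **Remark.** For $c>1$, part (i) and Jensen's inequality show that one anchor does give the bound $p^{-1/c}$ for the cost $\psi_1/c$. Its value at $1$ is $c^{-1}\log2$. By the first example, no cost with a larger value at $1$ can have this property.

## 5. Proof of Theorem 3

The construction combines the two examples from Section 4. Fix a positive integer $k$ and put
$$
N:=k^2,\qquad\lambda:=\frac{cN}{1+c},\qquad d:=2\binom{N+mk}k .
$$
Let $\mathcal X=\{*\}\cup\mathbb Z_d$, and call a coordinate with a value in $\mathbb Z_d$ a *mark*. For large $n$, let $X_i$ equal $*$ with probability $1-\lambda/n$ and otherwise be uniform on $\mathbb Z_d$. Let $A$ consist of the points that have exactly $k$ marks, with values summing to zero. As $n\to\infty$,
$$
p\to\frac{e^{-\lambda}\lambda^k}{k!\,d}\ge\frac{e^{-\lambda}}2\Big(\frac\lambda{N+mk}\Big)^k. \tag{15}
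$$

Take any $m$ anchors from $A$. Their marks all lie within some set $G$ of $mk$ coordinates. The event that $X$ has exactly $N$ marks, none of them in $G$, has probability
$$
\binom{n-mk}N(\lambda/n)^N(1-\lambda/n)^{n-N}\to\frac{e^{-\lambda}\lambda^N}{N!}. \tag{16}
$$
Condition on this event and on the positions of the marks of $X$.

A hybrid with $k$ marks is determined by a selection from the $N+mk$ marks of $X$ and the anchors, so there are at most $d/2$ such hybrids. Each one that uses a mark of $X$ has sum zero with probability $1/d$. With conditional probability at least $1/2$, therefore, no hybrid in $A$ uses a mark of $X$.

In that case every hybrid in $A$ differs from $X$ at all $N$ marks of $X$ and at $k$ coordinates of $G$. Convexity of $\psi_c$, applied to the coordinates in $G$, gives
$$
F^y_{\psi_c}(X,A)\ge N\log(1+1/c)+mk\,\psi_c(1/m). \tag{17}
$$
Combine (15), (16) and (17), using $\lambda(1+1/c)=N$, to get
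$$
\liminf_{n\to\infty}\ \inf_{y\in A^m}\ p\,\big(\mathbb P\exp F^y_{\psi_c}(X,A)\big)^c
\ \ge\ \frac12\Big(\frac{N^Ne^{-N}}{2\,N!}\Big)^c\Big(1+\frac mk\Big)^{-k}\Big(\frac{e^{cm\psi_c(1/m)}}{1+1/c}\Big)^k .
$$
The product of all factors except the last is of order $k^{-c}$. Because $\psi_c\ge\phi_c$ and $2m\le c-1$,
$$
cm\,\psi_c(1/m)\ge\frac c{2m(1+c)}\ge\frac c{c^2-1}>\frac1c>\log(1+1/c).
$$
The last factor thus grows exponentially in $k$. Choose $k$ large, and then $n$ large. ∎
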